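# Coordinatewise Step Sizes For Generalized Linear Bandit: A Threshold Between Sublinear and Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized linear bandits with i.i.d. diverse contexts, where Ding, Hsieh and Sharpnack showed that online stochastic gradient descent (SGD) with Thompson Sampling has $\tilde O(\sqrt T)$ regret. Their algorithm uses a single step size, tuned to the diversity constant. Adapting the step size of each coordinate costs no more, and we determine when it is safe. The deciding quantity is the *gain*, the learning rate divided by the rate at which the coordinatewise statistics are refreshed. For strictly decreasing step-size rules and regular vanishing schedules, regret is sublinear on all diverse logistic instances if and only if the gain diverges. With bounded gain, the estimate can cycle forever on a fixed, well-specified instance on which every policy collects full-rank data. In particular, the online Laplace Thompson Sampling of Chapelle and Li has linear regret on an instance with two arms and five features, for every prior variance. So do RMSProp and Adam, with polynomially decaying learning rates and any $\beta_2$ close enough to one. A logarithmic gain restores $O(\sqrt{T\log T})$ regret without knowledge of the diversity constant.

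## 1 INTRODUCTION

In a contextual bandit, a player repeatedly sees $K$ arms described by $d$-dimensional features, pulls one, and observes only its reward. If the mean reward is a known increasing function of a linear score, the problem is a generalized linear bandit (GLB). The logistic case is the standard model for clicks. There $d$ is often so large that only $O(d)$ numbers can be stored and updated.

Ding et al. (2021) proved that this budget suffices when the contexts are *diverse*, meaning that the greedy arm of every parameter has second moment at least $\lambda_f I$. Their algorithm, SGD-TS, combines online SGD with an isotropic Thompson perturbation and has $\tilde O(\sqrt T)$ regret. It gives all coordinates the same step size, which is set using $\lambda_f$.

The natural improvement is to let each coordinate choose its step size from its own history. Laplace-TS (Chapelle and Li, 2011) does this, and it is the only other $O(Td)$-time algorithm in the comparison of Ding et al. RMSProp and Adam also do this, and they are the usual optimizers for the neural reward models that Ding et al. propose as future work. One might expect all three to inherit sublinear regret. Diversity supplies the exploration, and rescaling the coordinates of a gradient by positive numbers still gives a descent direction.

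We show that this expectation is wrong, and we locate the boundary. Suppose the learning rate is $\eta_t$ and the coordinatewise statistics are running averages that give weight $\rho_t$ to the newest sample. We call $\eta_t/\rho_t$ the gain.

- If the gain stays bounded, every strictly decreasing step-size rule has **linear regret** on some diverse instance, however weakly the rule varies (Theorem 1).
- For Laplace-TS, RMSProp and Adam, two arms and five features suffice (Theorems 1 and 2).
- If the gain diverges, regret is sublinear on every diverse instance, and a logarithmic gain gives $O(\sqrt{T\log T})$ (Theorem 3).

The failure comes from feedback. The current estimate selects the data, so the mean update is not a gradient. It still points towards the true parameter, which is enough for a scalar step size. But the selected arms also determine which coordinates receive large steps, and this can return all the error that learning removes.

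**Notations:** We write $\|x\|$ for the Euclidean norm and $\mathbf e_j$ for the $j$-th coordinate vector. The product $\odot$, the square $x^2$ and scalar functions of vectors act coordinatewise. $\mathbb E_{t-1}$ is expectation given the first $t-1$ rounds.

## 2 RELATED WORK

One-pass GLB algorithms that keep a full $d\times d$ matrix have $\tilde O(\sqrt T)$ regret without diversity (Jun et al., 2017; Zhang et al., 2025). Under diversity conditions, greedy play with exact estimation succeeds (Kannan et al., 2018; Bastani et al., 2021). Ding et al. (2021) and Shen et al. (2026) analyze bandit algorithms based on SGD with scalar steps.

Poor behavior of diagonal posterior approximations has been observed experimentally (Dumitrascu et al., 2018; Riquelme et al., 2018; Ding et al., 2021). Phan et al. (2019) construct approximate posteriors with linear regret, and Hamidi and Bayati (2020) show that linear Thompson Sampling can fail for exponentially long in $d$. Those examples concern too little or too much exploration, whereas in ours every policy collects enough data to identify the parameter. It is also classical that a $1/t$ step size with too small a constant slows SGD to a small polynomial rate (Nemirovski et al., 2009). That effect leaves the regret sublinear. To our knowledge, linear regret under diversity was not known for Laplace-TS.

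Reddi et al. (2018) showed that Adam can fail in convex optimization. Their stochastic example is chosen after $\beta_2$, and their remedy makes every coordinate's step size nonincreasing. For a fixed optimization problem, Adam converges up to an error that vanishes as $\beta_2\to1$ (Défossez et al., 2022; Zhang et al., 2022). Our instance is chosen before $\beta_2$, and the failure persists as $\beta_2\to1$. Laplace-TS fails even though its step sizes are nonincreasing.

We use several classical ideas. Switching between stable systems can produce an unstable one (Liberzon, 2003). Stochastic approximation follows a differential inclusion and can lock onto its attractors (Benaïm, 1999; Benaïm et al., 2005). The sine–cosine device in Lemma 2 is from Nash (1954), and the potential in Theorem 3 is the one used for AdaGrad (Duchi et al., 2011). Our main contribution is to construct the attractors and realize them as well-specified bandits.

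## 3 PROBLEM SETTING

At round $t$, a context $\mathcal A_t=\{x_{t,1},\dots,x_{t,K}\}$ is drawn i.i.d., with $\|x_{t,a}\|\le1$. Arms may be repeated. The player pulls $X_t\in\mathcal A_t$ and observes $Y_t\sim\mathrm{Bernoulli}(\mu(X_t^T\theta^*))$, where $\mu(x)=1/(1+e^{-x})$. The regret is

$$R(T)=\sum_{t=1}^T\Big[\max_a\mu(x_{t,a}^T\theta^*)-\mu(X_t^T\theta^*)\Big].$$

We use the diversity assumption of Ding et al.

**Assumption 1.** There is $\lambda_f>0$ such that, for every $\theta$, the arm $X\in\mathcal A_t$ maximizing $X^T\theta$ satisfies $\mathbb E[XX^T]\succeq\lambda_fI$. Ties are broken by index.

A *step-size rule* is a continuous nonincreasing function $\phi:[0,1]\to(0,\infty)$. We study the following family of algorithms.

> **Algorithm 1: Diag-TS**
>
> **Input:** rule $\phi$, schedules $\eta_t,\rho_t,\zeta_t$, momentum $\beta\in[0,1)$, radius $B\in[4,\infty]$.
>
> Set $\theta_0=\hat\theta_0=v_0=\bar G_0=0$. For $t=1,2,\dots$:
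>
> 1. Before seeing $\mathcal A_t$, draw a perturbation $\xi_t$ with $\mathbb E_{t-1}\|\xi_t\|\le\zeta_t$. Pull the arm $X_t$ maximizing $X_t^T(\hat\theta_{t-1}+\xi_t)$.
> 2. Set $G_t=(Y_t-\mu(X_t^T\theta_{t-1}))X_t$ and $\bar G_t=\beta\bar G_{t-1}+(1-\beta)G_t$.
> 3. Set $v_t=(1-\rho_t)v_{t-1}+\rho_tw_tX_t^2$, using either $w_t=(Y_t-\mu(X_t^T\theta_{t-1}))^2$ or $w_t=\mu'(X_t^T\theta_{t-1})$.
> 4. Set $\theta_t=\theta_{t-1}+\eta_t\phi(v_t)\odot\bar G_t$, clipped to $[-B,B]^d$.
> 5. Use either the last iterate $\hat\theta_t=\theta_t$ or the average $\hat\theta_t=(1-\rho_t)\hat\theta_{t-1}+\rho_t\theta_t$.

The choices in steps 3 and 5 are fixed for the whole run.

**Assumption 2.** The schedules are deterministic and satisfy:

- $\eta_t$ is nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_t=O(t^{-a})$ for some $a>0$;
- $\rho_t\in(0,1]$ and $0\le1/\rho_{t+1}-1/\rho_t\le1$;
- $\zeta_t\to0$;
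- the gain $\gamma_t=\eta_t/\rho_t$ is eventually monotone, with limit $\gamma_\infty\in[0,\infty]$.

Taking $\phi\equiv1$, $\beta=0$, $\eta_t=\eta/t$, $\rho_t=1/t$ and averaging gives the update of SGD-TS, apart from its blocks, warm start and projection set.

RMSProp (Tieleman and Hinton, 2012) has $\phi(v)=1/(\sqrt v+\varepsilon)$ and $\rho_t=1-\beta_2$. Adam (Kingma and Ba, 2015) has the same rule and $\rho_t=(1-\beta_2)/(1-\beta_2^t)$, with its first-moment correction absorbed in $\eta_t$. With learning rate $\eta t^{-a}$, $0<a\le1$, both satisfy Assumption 2 and have $\gamma_\infty=0$.

Online Laplace-TS starts from $\theta_0=0$ and a common prior precision $q_0>0$. It pulls the greedy arm of a draw from $\mathcal N(\theta_{t-1},\alpha_t^2\,\mathrm{diag}(q_{t-1})^{-1})$. It then computes the new posterior mode and precision:

$$\theta_t=\theta_{t-1}+\big(Y_t-\mu(X_t^T\theta_t)\big)\,q_{t-1}^{-1}\odot X_t,\qquad q_t=q_{t-1}+\mu'(X_t^T\theta_t)X_t^2. \tag{1}$$

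With $v_t=q_t/t$, this is an implicit update with $\phi(v)=1/v$ and limiting gain $1$. We treat it separately because this rule is unbounded.

## 4 PROPOSED CONSTRUCTION

We first describe a deterministic system for the estimation error, and then a bandit that makes the algorithm follow it.

A *blueprint* in $\mathbb R^k$ consists of:

- finitely many *menus* $\mathcal M_l$, each a finite set of affine functions on $\mathbb R^k$;
- *base levels* $h_1,\dots,h_k>0$;
- finitely many *gates*, each an affine function $g$ with a coordinate $i(g)$ and a height $h_g>0$.

We require $\sum_ih_i+\sum_gh_g\le1/16$. Menus determine the mean update, and gates determine the step sizes.

For $\tau>0$, a pair $(f,v)$ is *$\tau$-admissible at $z$* if

$$f=-\sum_l\mathbb E_{A\sim\pi_l}\big[\nabla A\,\nabla A^T\big]z,\qquad v_i=h_i+\sum_{g:\,i(g)=i}\pi_gh_g. \tag{2}$$

Here $\pi_l$ is a distribution on the functions in $\mathcal M_l$ whose value at $z$ is within $\tau$ of the largest. The weight $\pi_g\in[0,1]$ equals $1$ if $g(z)>\tau$ and $0$ if $g(z)<-\tau$. A *$\tau$-path* is a Lipschitz curve with $\|\dot z-\phi(v)\odot f\|\le\tau$ at almost every time, for some pair admissible at its current position.

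Let $\Omega$ be the set of $z\in[-2,2]^k$ at which some gate with $g(0)<0$ has $g(z)\ge\tau$. This set is bounded away from zero.

**Definition 1.** A blueprint is a *trap* for $\phi$ if there are $\tau,U>0$ and a set $S\subset\Omega$, containing the $\tau$-ball about some point $z^0$, with the following property. Every $\tau$-path starting in $S$ stays in $\Omega$ until it *returns*, meaning that at some positive time the $\tau$-ball about it lies in $S$. No such path lasts for time $U$ without returning.

Given a trap, let $d=2k+1$ and take the orthonormal basis

$$u_i=\frac{\mathbf e_{2i-1}-\mathbf e_{2i}}{\sqrt2},\qquad b_i=\frac{\mathbf e_{2i-1}+\mathbf e_{2i}}{\sqrt2}\quad(1\le i\le k),\qquad b_0=\mathbf e_d.$$

Set $\theta^*=b_0-\sum_iz^0_iu_i$. We describe an estimate $\theta$ by its errors $z_i=u_i^T(\theta-\theta^*)$ and $s_i=b_i^T(\theta-\theta^*)$. The initial estimate $\theta=0$ has $z=z^0$. For an affine function $A$, define

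$$[A]=\sum_i(\partial_iA)u_i+A(z^0)b_0,\qquad\text{so that}\qquad [A]^T\theta=A(z)+A(z^0)s_0. \tag{3}$$

Fix a gain bound $\Gamma\ge1$ and a small $\kappa>0$, and put $\sigma=\kappa/\sqrt\Gamma$. The contexts are as follows.

| Context | Arms | Probability |
|---|---|---|
| one for each $i\le k$ | $b_i$ | $8h_i$ |
| one for each gate | $b_{i(g)}$ and $-\sigma^2[g]$ | $8h_g$ |
| one for each menu | $\sigma[A]$ for $A\in\mathcal M_l$ | $p$ |
| one for each $i\le k$ | $\kappa\sigma u_i$ | $p$ |
| intercept | $b_0$ | $p$ |
| idle | $0$ | $p$ |

The number $p$ makes the probabilities sum to one. For small $\kappa$, all arms have norm at most one, and the single-arm contexts alone give

$$\lambda_f\ge p\kappa^4/\Gamma. \tag{4}$$

This bound holds under every policy. The instance therefore satisfies all the assumptions under which SGD-TS has $\tilde O(\sqrt T)$ regret.

Every arm satisfies $x_{2i-1}^2=x_{2i}^2$, so the two coordinates of a pair always have the same step size. Pulling $b_i$ lowers that step size without moving $z_i$. This is how a gate controls the speed of one component of the error.

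## 5 MATHEMATICAL ANALYSIS

We show that traps exist and that the algorithms follow them. All proofs are in the supplementary material.

### 5.1 Existence of traps

**Lemma 1.** If $\phi(h)\ge10^5\phi(1/100)$ for some $h>0$, there is a trap for $\phi$ with $k=2$ and two functions in each menu. The blueprint depends on $\phi$ only through $h$.

In this trap the error moves around a square, one coordinate at a time. The next lemma needs no lower bound on the variation of $\phi$. Its menus rotate the error with almost no loss, and a slight change of one step size restores that loss on every lap.

**Lemma 2.** If $\phi$ is not constant on $[0,1/100]$, there is a trap for $\phi$ with $k=3$.

### 5.2 Concentration and tracking

Fix a starting round $n$ and let $\Lambda(r,t)=\sum_{r<j\le t}\eta_j$. An *$L$-window* is an interval of rounds $(r,t]$ with $r\ge n$ and length $\Lambda(r,t)\le L$. Assumption 2 is in force from now on.

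**Lemma 3.** Let $M_t$, $t>n$, be martingale differences with $|M_t|\le1$. Put $\nu_n=0$ and $\nu_t=(1-\rho_t)\nu_{t-1}+\rho_tM_t$.

(a) For $x>0$, $\mathbb P(|\nu_t|\ge x)\le2e^{-x^2/(2\rho_t)}$.

(b) Fix $L,\delta>0$, and suppose $\gamma_\infty<\infty$ and $\lim_t\rho_t<\delta/(4L)$. With probability tending to one as $n\to\infty$, uniformly over $(M_t)$, every $L$-window satisfies

$$\Big|\sum_{r<j\le t}\eta_jM_j\Big|\le\delta,\qquad\sum_{r<j\le t}\eta_j\nu_{j-1}^2\le\delta.$$

**Lemma 4.** Fix a trap for $\phi$ and take $\kappa$ small enough, depending only on the trap and $\phi$. Put $\delta=\sigma^3$ and $L=4U/(p\sigma^2)+2$. Suppose $\gamma_\infty\le\Gamma$ and $\lim_t\rho_t<\delta/(4L)$. Consider an algorithm run on the instance after round $n$, with $G_t$ and $\hat\theta_t$ defined as in Algorithm 1, that satisfies:

- **(H0)** $\hat\theta_n=\theta_n$, $z_n=z^0$, $|s_{n,0}|\le3/2$, and $|s_{n,i}|\le\delta$ for $i\ge1$. The vector $v_n\in[0,1]^d$ has equal entries within each pair.
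- **(H1)** $v_t=(1-\rho_t)v_{t-1}+\rho_tw_tX_t^2$, where $w_t\in[0,1]$ and $|w_t-1/4|\le|X_t^T\theta_{t-1}|+\delta$.
- **(H2)** On every $L$-window, $\|\theta_t-\theta_r-\sum_{r<j\le t}\eta_j\phi(v_{j-1})\odot G_j\|_\infty\le\delta$.
- **(H3)** $\mathbb E_{t-1}[\max_ax_{t,a}^T\hat\theta_{t-1}-X_t^T\hat\theta_{t-1}]\le\delta$.

Then, with probability tending to one as $n\to\infty$, uniformly over such algorithms, $\theta_t\in[-4,4]^d$ for all $t\ge n$ and

$$\liminf_t\|\theta_t-\theta^*\|>0,\qquad\liminf_T R(T)/T\ge c\sigma^2,$$

where $c>0$ depends only on the trap.

### 5.3 Regret analysis

**Theorem 1.** Let $\phi$ be nonconstant on $[0,1/100]$ and let $\Gamma\ge1$. There is a logistic instance with $d=7$, finitely many arms and contexts, $\theta^*\in[-2,2]^d$ and $\lambda_f\ge c_\phi/\Gamma$ that has the following property. For every $\beta$ there is $\rho_*>0$ such that, whenever $\gamma_\infty\le\Gamma$ and $\lim_t\rho_t\le\rho_*$, Diag-TS has

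$$\mathbb E[R(T)]=\Omega(T).$$

If the schedules are started at index $n$, the probability that the regret is linear and $\theta_t$ stays bounded away from $\theta^*$ tends to one as $n\to\infty$. If $\phi(0)>10^5\phi(1/100)$, one can take $d=5$ and $K=2$.

The last condition holds for RMSProp and Adam whenever $0<\varepsilon\le10^{-6}$.

**Theorem 2.** There is a logistic instance with $d=5$, $K=2$ and $\lambda_f>0$ on which Laplace-TS has $\mathbb E[R(T)]=\Omega(T)$ for every prior precision $q_0>0$ and every posterior scaling $\alpha_t=o(\sqrt t)$. The probability of linear regret tends to one as $q_0\to\infty$.

A large enough gain prevents the failure on every diverse instance.

**Theorem 3.** Let Assumption 1 hold, with $B<\infty$ and $\theta^*\in[-B,B]^d$. Put $c_B=\mu'(B\sqrt d)$, and suppose $1/\phi$ is $L_\phi$-Lipschitz on $[c_B^2\lambda_f/2,1]$. If

$$\gamma_\infty>\frac{L_\phi+2/\phi(1)}{(1-\beta)c_B\lambda_f}, \tag{5}$$

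then Diag-TS satisfies $\mathbb E\|\theta_t-\theta^*\|^2=O(\eta_t)$ and

$$\mathbb E[R(T)]=O\Big(\sum_{t\le T}(\sqrt{\eta_t}+\zeta_t)\Big).$$

The implied constants may depend on the instance and the algorithm.

Theorems 1 and 3 give the characterization.

**Corollary 1.** Let $\phi$ be strictly decreasing and locally Lipschitz on $(0,1]$, and suppose $\rho_t\to0$ and $B<\infty$. Diag-TS has $o(T)$ expected regret on every diverse logistic instance with $\theta^*\in[-B,B]^d$ if and only if $\eta_t/\rho_t\to\infty$.

**Remark 1.** The critical gain has order $1/\lambda_f$. Fix $d=7$, $B<\infty$, $\beta$, and a strictly decreasing Lipschitz rule. Take $\rho_t=1/t$, $\eta_t=\eta/t$ and $\zeta_t=O(t^{-1/2})$. If $\eta\ge C/\lambda$, the regret is $O(\sqrt T)$ on all instances in the box with $\lambda_f\ge\lambda$. If $1\le\eta\le c/\lambda$, it is linear on one of them.

**Remark 2.** The failure persists when diversity is within a constant factor of its maximum $1/d$. In the two-armed instance, $p\ge1/16$. Add coordinates on which $\theta^*$ vanishes, and replace the idle arm by a uniformly chosen new coordinate vector. The first five coordinates evolve as before, and $\lambda_f\ge1/(16d)$ for all large $d$.

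**Remark 3.** Exploration enters Theorem 1 only through (H3). The theorem therefore also holds for softmax exploration with vanishing temperature, and for optimism with uniformly vanishing bonuses.

Table 1 summarizes the consequences.

*Table 1: Regret under diversity. The lower bounds hold on a fixed instance. The last two rows use clipping and $\zeta_t=O(t^{-1/2})$.*

| Update | $\eta_t$ | $\rho_t$ | $\gamma_\infty$ | Regret |
|---|---|---|---|---|
| SGD-TS (Ding et al., 2021) | $\eta/t$, scalar | $1/t$ | tuned to $\lambda_f$ | $\tilde O(\sqrt T)$ |
| Laplace-TS | $\sim1/t$ | $1/t$ | $1$ | $\Omega(T)$ |
| RMSProp, Adam ($\beta_2$ near 1) | $\sim\eta t^{-a}$ | $\to1-\beta_2$ | $0$ | $\Omega(T)$ |
| Damped AdaGrad, $\phi(v)=1/(\sqrt v+\varepsilon)$ | $\eta/\sqrt t$ | $1/t$ | $\infty$ | $O(T^{3/4})$ |
| Any locally Lipschitz rule | $\log(t+1)/t$ | $1/t$ | $\infty$ | $O(\sqrt{T\log T})$ |

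## 6 CONCLUSION AND FUTURE WORK

We have determined when the success of online SGD under diverse contexts extends to coordinatewise step sizes. Within the family of Corollary 1, it extends exactly when the step sizes change on a slower time scale than the estimate. Laplace-TS, RMSProp and Adam violate this condition and can have linear regret with two arms.

**Future work.** Our examples are asymptotic. Their constants are very small, and for fixed hyperparameters we prove only a positive probability of failure. We do not claim that the threshold on $\beta_2$ includes the customary value $0.999$. It would be useful to know whether such cycles occur at practical horizons, and whether two arms suffice for every strictly decreasing rule.

## 7 SUPPLEMENTARY MATERIAL

### 7.1 Proof of Lemma 1

Let $J(z_1,z_2)=(-z_2,z_1)$ and

$$A(z)=-2z_2,\qquad A'(z)=10z_1-z_2-9.5,\qquad g(z)=z_1-1+\frac{z_2+1}{40}.$$

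For $j=0,1,2,3$, menu $j$ is $\{A\circ J^{-j},A'\circ J^{-j}\}$ and gate $j$ is $g_j=g\circ J^{-j}$. Even gates belong to coordinate 1 and odd gates to coordinate 2. Both base levels are $h$, and every height is $1/100-h$. Take

$$\tau=\min\{10^{-4},\phi(1)/10\},\quad S_0=[0.99,1.02]\times[-0.1,0.1],\quad S=\bigcup_jJ^jS_0,\quad z^0=(1,0).$$

All gates are negative at zero. The system is invariant under $J$, so it suffices to consider a path from $S_0$.

Since $g_j+g_{j+2}=-1.95$, at most one gate of each coordinate has positive weight. After rescaling time by $\phi(1/100)$, a $\tau$-path satisfies $\dot z_i=\phi_i\tilde f_i$, with $|\tilde f_i-f_i|\le0.1$ and $\phi_i\ge1$. Moreover, $\phi_i=1$ if a gate of coordinate $i$ exceeds $\tau$, and $\phi_i\ge10^5$ if both are below $-\tau$.

On $[-0.1,1.03]^2$, gates 2 and 3 are below $-\tau$, and menus 2 and 3 select their first function. Let $\pi_0,\pi_1$ be the weights on the second functions of menus 0 and 1. Then

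$$f_1=-8z_1-\pi_0(100z_1-10z_2)-\pi_1(10z_2-3z_1),$$
$$f_2=-8z_2+\pi_0(10z_1+3z_2)-\pi_1(10z_1+100z_2).$$

Here $\pi_j=1$ if $\ell_j>\tau$ and $\pi_j=0$ if $\ell_j<-\tau$, where $\ell_0=10z_1+z_2-9.5$ and $\ell_1=10z_2-z_1-9.5$. Also $g_1=z_2-1+(1-z_1)/40$. We follow the path through three legs.

*Leg 1: upwards until $g_1=-\tau$.* Consider the region where $z_1\in[0.98,1.03]$, $z_2\ge-0.1$ and $g_1<-\tau$. There $z_2<1.001$, $g_0\ge0.0025$, $\pi_0=1$ and $\pi_1=0$. Hence $\phi_1=1$, $\phi_2\ge10^5$ and

$$f=(-108z_1+10z_2,\ 10z_1-5z_2). \tag{6}$$

It follows that $\tilde f_2\ge4$, $|\tilde f_1|\le120$ and $|\dot z_1|\le3\cdot10^{-4}\dot z_2$. So $z_1$ changes by less than $0.001$, and the path can leave the region only through $g_1=-\tau$. At that point $z_2\in[0.999,1.001]$.

*Leg 2: around the corner until $z_1=0.92$.* On $[0.92,1.03]\times[0.999,1.02]$, Equation (6) still holds. It gives $\tilde f_1\le-89$ and $0<\tilde f_2\le5.5$. Thus $z_1$ decreases while $z_2$ and $g_1$ increase.

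As long as $g_1\le\tau$, we have $z_2\le1.001$. Afterwards $\phi_2=1\le\phi_1$, so $\dot z_2\le|\dot z_1|/16$. The path therefore reaches $z_1=0.92$ with $z_2\in[0.999,1.01]$.

This leg lies in $\Omega$. If $z_1\ge0.96$, then $g_0>0.009$. Otherwise $z_1$ has fallen by at least $0.02$ during the leg, so $g_1\ge-\tau+0.0005>\tau$.

*Leg 3: leftwards until $z_1=0$.* On $[0,0.92]\times[0.9985,1.011]$ we have $g_1\ge0.0005$ and $g_0<-0.02$. Hence $\phi_2=1$ and $\phi_1\ge10^5$.

If $z_1\ge0.4$, both bracketed terms in $f_1$ are positive, so $f_1\le-3.2$. If $z_1\le0.4$, then $\pi_0=0$ and $\pi_1=1$, so $f_1=-5z_1-10z_2<-9$. In both cases $|\tilde f_2|\le120$, and so $|\dot z_2|\le4\cdot10^{-4}|\dot z_1|$. The path stays in this rectangle until $z_1=0$.

The $\tau$-ball about the endpoint lies in $JS_0$. Each leg lies in $\Omega$, and their total rescaled duration is less than one. ∎

### 7.2 Proof of Lemma 2

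Choose $h\in(0,1/100)$ with $\phi(h)>\phi(1/100)$. For small $\chi>0$, choose $h'\in(h,1/100)$ with $\phi(h)=(1+\chi)\phi(h')$, and put $\alpha=\chi/20$. In this proof $O(\cdot)$ hides absolute constants.

The base levels are $h,h,h/2$. Coordinate 1 has the gate $z_1+z_2-1/2$, of height $h'-h$. Coordinate 3 has the gate $z_3-1/4$, of height $h/2$.

Let $(r,\vartheta)$ be polar coordinates for $(z_1,z_2)$. Put $o=(0,0,1)$ and $N(z)=z^T(z-o)$. We work in

$$\Omega'=\{z:\ 0.45\le\|z\|^2\le0.95,\ |N(z)|\le0.01\}.$$

There $z_3\in[0.44,0.96]$, so for small $\tau$ the second gate has weight one and $\Omega'\subset\Omega$. Moreover,

$$r^2=z_3(1-z_3)+N\ge0.02,\qquad(2z-o)^T(z-o)=1-z_3+2N\ge0.02. \tag{7}$$

*The menus.* For $r\ge0.1$, let $F_1=\cos(\vartheta-\alpha\log r)$ and $F_2=\sin(\vartheta-\alpha\log r)$. Extend both to $\mathbb R^3$ with a fixed smooth cutoff vanishing near $r=0$. Their Hessians are uniformly bounded. For an absolute constant $c_1\in(0,1)$, the four functions

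$$H_{j,\pm}(z)=\tfrac12\|z-o\|^2\pm c_1F_j(z)$$

therefore have Hessians between $I/2$ and $2I$. Each gives one menu, consisting of its tangent planes at the points of a grid of mesh $\iota$ in $[-2,2]^3$.

At $z$, the tangent plane taken at $z'$ lies below the function by an amount between $\|z-z'\|^2/4$ and $\|z-z'\|^2$. A $\tau$-optimal plane thus has slope $\nabla H_{j,\pm}(z)+O(\iota+\sqrt\tau)$.

Let

$$V=\nabla(\vartheta-\alpha\log r)=r^{-2}(-z_2-\alpha z_1,\ z_1-\alpha z_2,\ 0).$$

Then $V^Tz=-\alpha$ and $\sum_j\nabla F_j\nabla F_j^T=VV^T$. The cross terms in (2) cancel between the two signs, so on $\Omega'$,

$$f=-4N(z)\,(z-o)+2c_1^2\alpha V+O(\iota+\sqrt\tau).$$

Rescale time by $2c_1^2\alpha\phi(h)$ and put $\psi=2N/(c_1^2\alpha)$. Choose $\iota$ and $\tau\le\chi$ small enough, depending on $\chi$ and $\phi$. Every $\tau$-path in $\Omega'$ then satisfies

$$D\dot z=-\psi\,(z-o)+V+O(\chi^2),\qquad D=\mathrm{diag}(1+m,1,1). \tag{8}$$

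Here $m\in[0,\chi]$. It equals $\chi$ if the first gate exceeds $\tau$, and $0$ if that gate is below $-\tau$.

*Staying near the sphere $N=0$.* We have $\dot N=(2z-o)^T\dot z$ and $(2z-o)^TV=-2\alpha$. By (7) and (8),

$$\dot N=-b\psi+O(\chi),\qquad b=(2z-o)^TD^{-1}(z-o)\ge0.01$$

for small $\chi$. Hence there is an absolute constant $C_1$ such that $|\psi|$ decreases at rate at least $\chi$ whenever $|\psi|\ge C_1\chi$. Define

$$S=\{z:\ 0.5\le\|z\|^2\le0.9,\ |\psi|\le2C_1\chi\}.$$

A path from $S$ keeps $|\psi|\le2C_1\chi$ while it is in $\Omega'$. Thus $\dot z=r^{-2}(-z_2,z_1,0)+O(\chi)$.

Let $r_0$ be the initial radius. By Grönwall's inequality, for time $2\pi r_0^2$ the path stays within $O(\chi)$ of one uniform lap of a horizontal circle. In particular it stays in $\Omega'$. The lap lasts at least $0.1$, so at its end $|\psi|\le\max\{C_1,2C_1-0.1\}\chi$.

*The change of norm over a lap.* Since $|\psi N|\le\psi^2=O(\chi^2)$, Equation (8) gives

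$$\frac12\frac{d}{dt}\|z\|^2=z^TD\dot z-mz_1\dot z_1=-\alpha+m\frac{z_1z_2}{r^2}+O(\chi^2).$$

If the circle meets the line $z_1+z_2=1/2$, the arc beyond the line runs from $(P,Q)$ to $(Q,P)$, where $P+Q=1/2$ and $P-Q=\sqrt{2r_0^2-1/4}$. On this arc,

$$\int z_1z_2\,d\vartheta=\tfrac12(P^2-Q^2)=\tfrac14\sqrt{2r_0^2-1/4}.$$

The angles at which the circle is within $O(\chi)$ of the line have measure $O(\sqrt\chi)$. With $y=\|z(0)\|^2$ we also have $r_0^2=y(1-y)+O(\chi)$. The squared norm after the lap is therefore

$$y+2\chi\,\Xi(y)+O(\chi^{3/2}),\qquad\Xi(y)=\tfrac14\sqrt{\big(2y(1-y)-\tfrac14\big)_+}-\tfrac{\pi}{10}\,y(1-y).$$

The function $\Xi$ is continuous, with $\Xi(0.5)=1/8-\pi/40>0$ and $\Xi(0.9)<0$. For small $\chi$, all laps from $S$ thus end in one compact subset of the interior of $S$. Decreasing $\tau$ only removes paths, so we may decrease it until the $\tau$-balls about this subset lie in $S$. This gives a trap. ∎

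### 7.3 Proof of Lemma 3

Write $\nu_t=\sum_{n<j\le t}c_jM_j$, with $c_j=\rho_j\prod_{j<i\le t}(1-\rho_i)$. These weights sum to at most one, so $|\nu_t|\le1$. Assumption 2 gives $\rho_j(1-\rho_{j+1})\le\rho_{j+1}$, so $c_j\le\rho_t$. Hence $\sum_jc_j^2\le\rho_t$, and Azuma's inequality proves (a).

On an $L$-window starting at $r$, $\sum_j\eta_j^2\le L\eta_r$. By the maximal Azuma inequality, the first bound in (b) fails for some window starting at $r$ with probability at most $2e^{-\delta^2/(2L\eta_r)}$. These probabilities are summable, so their sum over $r\ge n$ tends to zero.

For the second bound, expand the recursion:

$$\nu_j^2\le(1-\rho_j)\nu_{j-1}^2+2\rho_j(1-\rho_j)\nu_{j-1}M_j+\rho_j^2.$$

Multiplying by $\gamma_j$ and summing by parts gives

$$\sum_{r<j\le t}\eta_j\nu_{j-1}^2\le\gamma_r\nu_r^2+\sum_{j\ge n}|\gamma_{j+1}-\gamma_j|+2\sum_{r<j\le t}\eta_j(1-\rho_j)\nu_{j-1}M_j+L\rho_n.$$

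By (a), the first term exceeds $\delta/4$ with probability at most $2e^{-\delta/(8\eta_r)}$, which is summable in $r$. The second and fourth terms are below $\delta/4$ for large $n$. The preceding maximal inequality, with $\delta/8$ in place of $\delta$, handles the third. ∎

### 7.4 Proof of Lemma 4

Constants in this proof depend only on the trap and $\phi$. Take $n$ large enough that $\eta_t\le\delta$ and $\gamma_t\le2\Gamma$ for $t\ge n$. Note that $\sigma\le\kappa$.

Let $m_t=\mathbb E_{t-1}[w_tX_t^2]$. Write $v_t=\bar v_t+\nu_t$, where $\bar v_n=v_n$ and $\bar v_t=(1-\rho_t)\bar v_{t-1}+\rho_tm_t$. Apply Lemma 3 to the coordinates of $w_tX_t^2-m_t$ and, after normalization, to those of $\phi(v_{t-1})\odot(G_t-\mathbb E_{t-1}G_t)$. With (H2), we obtain an event of probability tending to one on which every $L$-window satisfies

$$\theta_t-\theta_r=\sum_{r<j\le t}\eta_j\phi(v_{j-1})\odot\mathbb E_{j-1}G_j+O(\delta),\qquad\sum_{r<j\le t}\eta_j\|\nu_{j-1}\|^2=O(\delta). \tag{9}$$

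We work on this event. Let $T_*$ be the first round with $\|z_t\|_\infty>3$ or $\|s_t\|_\infty>2$. The estimates below concern rounds up to $T_*$.

By (H0) and (H1), $v_t$ always has equal entries within each pair. Multiplication by $\phi(v_t)$ is therefore scalar on $\mathrm{span}(u_i,b_i)$.

*Step 1: the errors $s_i$ are small.* For $i\ge1$, the only arm with a component along $b_i$ is $b_i$ itself. Every $b_i$, including $b_0$, is forced with constant probability. The other arms with a component along $b_0$ have norm $O(\sigma)$. By the mean value theorem, the drift of $s_i$ in (9) is $-c_{j,i}s_{j-1,i}$ with $c\le c_{j,i}\le C$, plus $O(\sigma^2)$ when $i=0$.

On a window of length at most 2, add up these drifts starting from $s_{r,i}$. The resulting sequence is within $O(\delta)$ of $s_{j,i}$, so it obeys the same linear recursion with forcing $O(\delta)$, or $O(\sigma^2)$ when $i=0$. Solving this recursion and chaining windows of length between 1 and 2 gives

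$$|s_{t,i}|=O(\delta)\quad(i\ge1),\qquad|s_{t,0}|\le\tfrac32e^{-c\Lambda(n,t)}+O(\sigma^2). \tag{10}$$

In particular, the bound on $s$ does not cause $T_*$.

*Step 2: the error $z$ is slow.* All arms with a component along some $u_i$ have norm $O(\sigma)$, so the drift of $z$ is $O(\sigma^2)$. Put $\Lambda_0=\kappa/\sigma^2=\Gamma/\kappa$. For small $\kappa$ we have $6\Lambda_0\le L$, and:

- $z$ moves by $O(\kappa)$ on any window of length at most $6\Lambda_0$;
- $|s_{t,0}|=O(\sigma)$ once $\Lambda(n,t)\ge\Lambda_0$, because $\Lambda_0\ge1/\sigma$;
- if $\Lambda(r,t)\ge\Lambda_0$, then $\prod_{r<j\le t}(1-\rho_j)\le e^{-1/(2\kappa)}=O(\kappa)$.

The last fact bounds the weight that a running average gives to old rounds. Hence, once $\Lambda(n,t)\ge3\Lambda_0$, either version of $\hat\theta_t$ has errors

$$\hat z_t=z_t+O(\kappa),\qquad\hat s_{t,0}=O(\kappa),\qquad\hat s_{t,i}=O(\delta)\quad(i\ge1).$$

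*Step 3: the choices follow the blueprint.* For such $t$, Equation (3) shows that the score of $\sigma[A]$ in round $t+1$ is $\sigma(A(z_t)+O(\kappa))$. In the context of gate $g$, the score of $b_{i(g)}$ exceeds that of the other arm by $\sigma^2(g(z_t)+O(\kappa))$.

Apply (H3) and Markov's inequality. Given the context, the following hold except with probability $O(\delta/\sigma^2)=O(\kappa)$:

- in a menu, the selected function is $\tau/2$-optimal at $z_t$;
- in a gate with $|g(z_t)|>\tau/4$, the arm $b_{i(g)}$ is selected exactly when $g(z_t)>0$.

*Step 4: the drift follows the blueprint.* Let $t_1$ be the first round with $\Lambda(n,t_1)\ge5\Lambda_0$. By Step 2, $z_t$ stays within $\tau$ of $z^0$ through round $t_1$. Thus $t_1<T_*$ and $z_{t_1}\in S$.

When $b_i$ is pulled, for $i\ge1$, both squared coordinates of pair $i$ equal $1/2$. Also $w_j=1/4+O(\delta)$ by (H1) and (10). Let $q_{j,g}$ be the conditional probability of selecting $b_{i(g)}$ in the context of $g$. Then

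$$m_{j,2i}=h_i+\sum_{g:\,i(g)=i}q_{j,g}h_g+O(\sigma^2).$$

Take $t_1\le t<T_*$. Up to weight $O(\kappa)$, the average $\bar v_t$ uses only recent rounds, during which $z$ is within $O(\kappa)$ of $z_t$. If $|g(z_t)|>\tau/2$, Step 3 applies to $g$ with the same sign in all those rounds. Therefore $(\bar v_{t,2i})_{i\le k}$ is within $O(\kappa)$ of a vector $v$ of the form (2) that is $\tau/2$-admissible at $z_t$.

For a menu arm $X=\sigma[A]$, both $X^T\theta_t$ and $X^T\theta^*$ are $O(\sigma)$. So

$$\mu(X^T\theta_t)-\mu(X^T\theta^*)=\frac\sigma4\big(\nabla A^Tz_t+O(\sigma)\big).$$

The arms $\kappa\sigma u_i$ and $-\sigma^2[g]$ contribute $O(\kappa^2\sigma^2)$ to the drift. Together with Step 3, this gives

$$\big(u_i^T\,\mathbb E_tG_{t+1}\big)_{i\le k}=\frac{p\sigma^2}{4}\big(f+O(\kappa)\big),$$

where $(f,v)$ is $\tau/2$-admissible at $z_t$.

Call round $t+1$ *good* if $\|\nu_t\|\le\kappa$. By uniform continuity of $\phi$, for small $\kappa$ the drift of $z$ in a good round, divided by $p\sigma^2/4$, is within $\tau/2$ of $\phi(v)\odot f$. By (9), the other rounds of an $L$-window have total length $O(\delta/\kappa^2)=O(\sigma)$.

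*Step 5: the error never escapes.* Suppose $t_1\le r<T_*$ and $z_r\in S$. Construct a piecewise linear curve $\bar z$ from $z_r$, giving round $j$ duration $p\sigma^2\eta_j/4$. Its velocity is the rescaled drift in good rounds, and $\phi(v)\odot f$ in the others. Continue until time $U$ or the end of round $T_*$, whichever comes first.

All these rounds lie in one $L$-window. Changing the velocity in rounds that are not good moves the curve by $O(\sigma^2)\cdot O(\sigma)=O(\delta)$. By (9), during round $j$ the curve is within $O(\delta)$ of both $z_{j-1}$ and $z_j$. Hence $\bar z$ is a $\tau$-path.

By Definition 1, it stays in $\Omega\subset[-2,2]^k$ until it returns. So $T_*$ cannot occur first, and at the end of the round in which it returns we again have $z_j\in S$. By induction, $T_*=\infty$ and $z_t$ is always within $O(\delta)$ of $\Omega$. With (10), this proves both claims about $\theta_t$.

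*Step 6: regret.* For every $t\ge t_1$, some gate has $g(0)<0$ and $g(z_t)>\tau/2$. Its context occurs with constant probability, and $b_{i(g)}$ is then selected with probability at least $1/2$. That arm has mean $\mu(0)$, while by (3) the other has mean $\mu(-\sigma^2g(0))$.

The conditional expected regret of each subsequent round is therefore at least $c\sigma^2$.The strong law for bounded martingale differences completes the proof. ∎

### 7.5 Proof of Theorem 1

Use the trap of Lemma 2, or that of Lemma 1 when $\phi(0)>10^5\phi(1/100)$. Fix $\kappa$ as in Lemma 4. The bound on $\lambda_f$ is (4).

Consider unclipped Diag-TS started from the zero state after round $n$. Conditions (H0) and (H1) hold directly. The left side of (H3) is at most $2\zeta_t$, so (H3) holds for large $n$.

For (H2), let $\omega$ be the modulus of continuity of $\phi$. We have $\|v_t-v_{t-1}\|_\infty\le\rho_t$, $\|\bar G_t\|\le1$, and

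$$\bar G_t=G_t-\frac{\beta}{1-\beta}(\bar G_t-\bar G_{t-1}).$$

Summation by parts bounds the left side of (H2) by

$$\frac{3\phi(0)\eta_n+L\,\omega(\rho_n)}{1-\beta}.$$

Choose $\rho_*<\delta/(4L)$ with $L\omega(2\rho_*)\le(1-\beta)\delta/2$. Then (H2) holds for large $n$, and Lemma 4 applies. On its event the iterates stay in $[-4,4]^d$, so clipping changes nothing. This proves the claim about schedules started at index $n$.

For the original schedules, the first $n$ contexts are all idle with probability $p^n>0$, and they leave the state at zero. So $\liminf_TR(T)/T\ge c\sigma^2$ with positive probability. Fatou's lemma gives $\mathbb E[R(T)]=\Omega(T)$. ∎

### 7.6 Proof of Theorem 2

Put $h=10^{-14}$ and $\phi(v)=1/\max\{v,h/200\}$. Use the instance built from Lemma 1 with $\Gamma=1$. Set $v_t=q_t/t$, $\rho_t=1/t$ and $\eta_t=1/(t-1)$.

Suppose first that (H0) holds at a late round $n$, and that all entries of $v_n$ are at least $h/100$. Consider the modified algorithm that replaces $q_{t-1}^{-1}$ by $\eta_t\phi(v_{t-1})$, both in (1) and in sampling. It agrees with Laplace-TS until an entry of $v_t$ falls below $h/200$.

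Its steps have norm $O(1/t)$, so (H1) holds with $w_t=\mu'(X_t^T\theta_t)$. Each step differs from $\eta_t\phi(v_{t-1})\odot G_t$ by $O(1/t^2)$, which gives (H2). Its perturbation has expected norm $O(\alpha_t/\sqrt t)$, which gives (H3). Lemma 4 therefore applies.

While $\theta_{t-1}\in[-4,4]^5$, pulling any $b_i$ gives $w_t\ge\mu'(5.7)>0.003$. The forced contexts then make every entry of $\mathbb E_{t-1}[w_tX_t^2]$ at least $h/100$. In the notation of Section 7.4, every entry of $\bar v_t$ stays at least $h/100$.

By Lemma 3(a) and a union bound, $\|\nu_t\|_\infty\le h/200$ for all $t\ge n$, with probability tending to one. On these events the two algorithms coincide forever. Laplace-TS thus has linear regret with conditional probability tending to one.

If $q_0$ is large, number the initial state as round $n=\lceil q_0\rceil$. It satisfies the starting conditions, which proves the second claim.

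For arbitrary $q_0$, prescribe the first $n$ rounds as follows. The contexts cycle through the forced arms $b_0,b_1,b_2$, and the reward is one exactly when the pulled arm's current score is nonpositive. This history has positive probability and leaves $z=z^0$.

Each visit to $b_i$ moves $y=b_i^T\theta$ towards zero, possibly past it, by at most $1/q_0$. Hence $|y|\le1/q_0$ throughout. The precisions therefore grow linearly, and the $j$-th move has size $\Theta(1/j)$. These moves vanish and have infinite sum, so $y\to0$.

It follows that $s_{n,0}\to-1$ and $s_{n,1},s_{n,2}\to0$. Each entry of $q_n/n$ tends to $1/24$ or $1/12$. The starting conditions hold for large $n$, and Fatou's lemma finishes the proof. ∎

### 7.7 Proof of Theorem 3

Condition (5) implies $\rho_t=O(\eta_t)$, so $\rho_t\to0$. Put $\tilde\eta_t=\rho_t\min\{\gamma_t,\gamma_\infty\}$. Then $\tilde\eta_t/\eta_t\to1$, and $\tilde\eta_t/\rho_t$ is eventually nondecreasing. For large $t$, Assumption 2 gives

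$$(1-\rho_t)\tilde\eta_{t-1}\le\tilde\eta_t. \tag{11}$$

In particular, $\eta_{t-1}/\eta_t\to1$.

The perturbation is drawn before the context, so $\mathbb E_{t-1}[X_tX_t^T]\succeq\lambda_fI$. Both choices of $w_t$ are at least $c_B^2$, and $\sum_t\rho_t=\infty$. By Lemma 3(a), all entries of $v_{t-1}$ and $v_t$ are at least $c_B^2\lambda_f/2$, except with probability $O(e^{-c/\rho_t})=O(\eta_t^2)$.

Let $\Delta_t=\theta_t-\theta^*$ and $a_0=(1-\beta)c_B\lambda_f$. Define

$$E_t=\mathbb E\|\Delta_t\|^2,\qquad W_t=\mathbb E\sum_i\frac{\Delta_{t,i}^2}{\phi(v_{t,i})},\qquad P_t=\mathbb E[\bar G_t^T\Delta_{t-1}].$$

Diversity gives $\mathbb E[G_t^T\Delta_{t-1}]\le-c_B\lambda_fE_{t-1}$. Since $\|\theta_{t-1}-\theta_{t-2}\|\le\phi(0)\eta_{t-1}$,

$$P_t\le\beta P_{t-1}+\phi(0)\eta_{t-1}-a_0E_{t-1}.$$

Iterating yields $P_t\le O(\eta_t)-a_0E_{t-1}$. Clipping cannot increase any $|\Delta_{t,i}|$, so expanding the square gives

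$$W_t\le W_{t-1}+L_\phi\rho_tE_{t-1}+2\eta_tP_t+O(\eta_t^2).$$

Let $c'=a_0\phi(1)$. By (5), eventually $L_\phi\rho_t\le a_0\eta_t$ and $2\rho_t\le c'\eta_t$. Using $E_t\ge\phi(1)W_t$, we get

$$W_t\le(1-c'\eta_t)W_{t-1}+O(\eta_t^2)\le(1-c'\eta_t/2)(1-\rho_t)W_{t-1}+O(\eta_t^2).$$

By (11),

$$\frac{W_t}{\tilde\eta_t}\le(1-c'\eta_t/2)\frac{W_{t-1}}{\tilde\eta_{t-1}}+O(\eta_t).$$

This ratio is bounded, and so $E_t=O(\eta_t)$.

If the algorithm averages, let $y_t=\mathbb E\|\hat\theta_t-\theta^*\|/\sqrt{\tilde\eta_t}$. Equation (11) gives $y_t\le\sqrt{1-\rho_t}\,y_{t-1}+O(\rho_t)$, so $y_t$ is bounded as well.

Finally, $\mu$ is $1/4$-Lipschitz, so the regret in round $t$ is at most $(\|\hat\theta_{t-1}-\theta^*\|+\|\xi_t\|)/2$. Taking expectations and summing proves the theorem. ∎
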